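# Convex multifunctions with no metrically subregular smooth perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ and $Y$ be infinite dimensional Banach spaces, with $Y$ separable. We construct a multifunction $F:X\rightrightarrows Y$ with nonempty compact convex graph such that, for every $C^1$ mapping $g$, the multifunction $g-F$ is metrically subregular at no point of its graph. Yet all its contingent derivatives are metrically subregular at the origin. No such example exists when $X$ or $Y$ is finite dimensional. The example comes from a compact convex set $K$, constructed in any infinite dimensional separable Banach space, such that for $C^1$ mappings $g$ the multifunction $g-K$ can be metrically subregular only where the derivative of $g$ is compact or has range of finite codimension.

**Key Words.** Error bound, metric subregularity, convex multifunction, contingent derivative, semi-Fredholm operator.

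**AMS subject classifications.** 47H04, 49J53, 90C31, 47A53

## 1 Introduction

Let $G:X\rightrightarrows Y$ be a multifunction between real Banach spaces. One calls $G$ *metrically subregular* at $(\bar x,\bar y)\in\operatorname{gph}G$ if, for some $\tau>0$,

$$d(x,G^{-1}(\bar y))\le\tau\, d(\bar y,G(x))\quad\text{for all }x\text{ near }\bar x, \tag{1}$$

where $d(\cdot,\emptyset)=+\infty$. If this estimate holds uniformly when $\bar y$ is replaced by nearby points, $G$ is *metrically regular* at $(\bar x,\bar y)$. We write $B_X$ for the closed unit ball and $T(S,x)$ for the contingent cone of $S$ at $x$. The *contingent derivative* $CG(\bar x,\bar y)$ is the multifunction whose graph is $T(\operatorname{gph}G,(\bar x,\bar y))$.

Gfrerer [5] gave first and second order conditions for the metric subregularity of systems

$$0\in g(x)-K, \tag{2}$$

with $g$ of class $C^1$ and $K$ closed and convex. Ngai and Tinh [10] extended them to mixed smooth-convex systems

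$$0\in g(x)-F(x), \tag{3}$$

where $F$ has closed convex graph. They also showed that, for reflexive $X$, the subregularity of (3) passes to the contingent derivative [10, Proposition 11].

Much is known about how a perturbation can destroy subregularity. When the first order criteria fail, a perturbation with zero Lipschitz modulus suffices ([5], [10, Theorem 1(ii)]). The corresponding radii are studied in [3, 6]. It is also classical that particular convex systems fail (1), for instance those formed from two closed subspaces with nonclosed sum [1].

Such examples leave open whether subregularity can be obtained by changing $g$ or the reference point, and in several settings it can. Operators having a left or a right inverse are dense among the operators on a Hilbert space [7]. In finite dimensions, semialgebraic multifunctions are metrically regular for almost all right-hand sides [9], and maximal monotone mappings are subregular at almost all points of their graphs [13]. One may thus hope that, for any given $F$, some refinement of the conditions in [5, 10] applies to a dense set of mappings $g$, or at least to one.

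We show that this is false, even in Hilbert spaces. First, in every infinite dimensional separable Banach space we construct a compact convex set $K$ for which (2) can be subregular at $\bar x$ only if $Dg(\bar x)$ is compact or has range of finite codimension (Theorem 5). When $g(\bar x)=0$ and $Dg(\bar x)$ is not compact, subregularity is then equivalent to metric regularity.

Second, for infinite dimensional $X$ and $Y$ with $Y$ separable, we obtain a single $F$ with nonempty compact convex graph such that $g-F$ is nowhere metrically subregular for every $C^1$ mapping $g$ (Theorem 10). For this $F$, no sufficient condition of any order can be satisfied, whereas the necessary condition on the contingent derivative always holds. To our knowledge, earlier examples do not exclude all smooth perturbations, even at one point.

The result is sharp in three respects. It fails if either space is finite dimensional. A Lipschitz mapping $g$ can make our example subregular. If $X$ is a Hilbert space, a $C^1$ mapping can give it a Hölder error bound of any prescribed order less than one.

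## 2 Asymptotic error bounds for linear operators

Let $Z$ be an infinite dimensional separable Banach space. Fix subspaces $\{0\}=V_0\subset V_1\subset\cdots$ with $\dim V_k=k$ whose union $V_\infty$ is dense. Choose $e_k\in V_k$ with $\|e_k\|=d(e_k,V_{k-1})=1$. If $z=v+ae_k+be_{k+1}$ with $v\in V_{k-1}$, then

$$|b|\le\|z\|,\qquad |a|\le\|z\|+|b|\le2\|z\|. \tag{4}$$

With $a^-:=\max\{-a,0\}$, consider the closed convex sets

$$P_k:=\{v+ae_k+be_{k+1}:\ v\in V_{k-1},\ a\in\mathbb R,\ b\ge(a^-)^2\},\qquad k\ge1.$$

They satisfy

$$P_k+V_{k-1}=P_k,\qquad V_{k-1}+\mathbb R_+e_k\subseteq P_k\subseteq V_k+\mathbb R_+e_{k+1}. \tag{5}$$

**Definition 1** *A bounded linear operator $A:X\to Z$ has an asymptotic error bound with constant $\kappa\ge1$ if the following holds for every $\varepsilon>0$ and all sufficiently large $k$. For each $x\in B_X$ there is $x'\in X$ with*

$$\|x-x'\|\le\kappa\, d(Ax,P_k)+\varepsilon,\qquad d(Ax',P_k)\le\varepsilon. \tag{6}$$

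The direction $-e_k$ is tangent to $P_k$, but following it requires a second order correction along $e_{k+1}$. So if $A$ satisfies (6) and nearly reaches $e_k$ modulo $V_{k-1}$, it must nearly reach $e_{k+1}$ modulo $V_k$, and so on. This leads to a dichotomy.

**Theorem 2** *Let $X$ be a Banach space, and let $A:X\to Z$, with $\|A\|\le1$, have an asymptotic error bound with constant $\kappa$. Set $\lambda:=1/(3840\kappa^4)$. Then either $A$ is compact, or every bounded linear operator $A'$ with $\|A'-A\|\le\lambda$ has closed range of finite codimension.*

The proof uses two lemmas, both under the assumptions of the theorem. Put $\rho_k(x):=d(Ax,V_k)$. These seminorms are bounded by $\|\cdot\|$ and decrease pointwise to $0$.

**Lemma 3** *Let $\eta>0$. For all sufficiently large $k$ and each $x\in X$, there is $x'\in X$ with*

$$\|x-x'\|\le\kappa\rho_k(x)+\eta\|x\|,\qquad\rho_k(x')\le\eta\|x\|. \tag{7}$$

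*Proof.* We may assume $\|x\|=1$. Set $t:=\min\{1,\eta/(8\kappa)\}$, and let $k$ be so large that (6) is available with $\varepsilon=t\eta/2$. A point $v\in V_k$ nearest to $Ax$ has norm at most $2$, so $\pm tv+4t^2e_{k+1}\in P_k$ by (4). Hence

$$d(\pm tAx,P_k)\le t\rho_k(x)+4t^2.$$

Apply (6) to $\pm tx$, and denote the resulting points by $\pm tx_\pm$. By (5), there are $b_\pm\ge0$ with

$$\|x-x_\pm\|\le\kappa\rho_k(x)+\eta,\qquad d(Ax_\pm\mp b_\pm e_{k+1},V_k)\le\eta.$$

Choose $s\in[0,1]$ with $sb_+=(1-s)b_-$. Then $x':=sx_++(1-s)x_-$ satisfies (7). □

**Lemma 4** *Define*

$$\gamma_k:=\sup_{\|x\|\le1}\big(\rho_{k-1}(x)-\kappa\rho_k(x)\big),\qquad c_k:=\inf_{\|x\|\le5\kappa}d(Ax-e_k,V_{k-1}).$$

*Then $\gamma_k\to0$ or $c_k\to0$.*

*Proof.* We first claim that if $\gamma_k>\delta>0$ for all $k$ in an infinite set $N$, then $c_{k+1}\to0$ along $N$. All limits in the proof of this claim are taken along $N$.

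Choose $x_k\in B_X$ with $\rho_{k-1}(x_k)-\kappa\rho_k(x_k)>\delta$. Lemma 3 gives a bounded sequence $(x_k')$ with $\rho_k(x_k')\to0$ and $\rho_{k-1}(x_k')\ge\delta-o(1)$. Thus $Ax_k'$ is within $o(1)$ of a point of $V_k$ whose $e_k$-coefficient has modulus at least $\delta-o(1)$. Dividing by this coefficient, we obtain a bounded sequence $(u_k)$ with

$$Au_k=e_k+w_k+o(1),\qquad w_k\in V_{k-1}.$$

Fix $t\in(0,1/(8\kappa)]$ such that $t\|u_k\|\le1$ for all $k$. Since $-te_k-tw_k+t^2e_{k+1}\in P_k$, we have $d(-tAu_k,P_k)\le t^2+o(1)$. By (6), there are $h_k\in X$ with $\|h_k\|\le\kappa t^2+o(1)$ and

$$A(-tu_k+h_k)=v_k+a_ke_k+b_ke_{k+1}+o(1),\qquad v_k\in V_{k-1},\quad b_k\ge(a_k^-)^2.$$

It follows that

$$Ah_k=(v_k+tw_k)+(a_k+t)e_k+b_ke_{k+1}+o(1).$$

By (4), $|a_k+t|\le2\kappa t^2+o(1)\le t/4+o(1)$. So eventually $a_k\le-t/2$ and $b_k\ge t^2/4$. Consequently,

$$\|h_k/b_k\|\le4\kappa+o(1),\qquad d\big(A(h_k/b_k)-e_{k+1},V_k\big)\to0,$$

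which proves the claim.

Suppose now that $\gamma_k\not\to0$. By the claim, the set $N_0:=\{k:c_k<1/(4\kappa)\}$ is infinite. For $k\in N_0$ there is $x$ with $\|x\|\le5\kappa$, $\rho_k(x)<1/(4\kappa)$ and $\rho_{k-1}(x)>3/4$. Hence $\gamma_k>1/(10\kappa)$ on $N_0$, and the claim gives $c_{k+1}\to0$ along $N_0$. In particular, $k+1\in N_0$ for every large $k\in N_0$. Therefore $N_0$ contains all large integers, and $c_k\to0$. □

The errors in these lemmas need not be summable in $k$. In both inductions below, we therefore restore the original constants after each step.

*Proof of Theorem 2. Case 1: $\gamma_k\to0$.* Fix $\theta\in(0,1/(4\kappa)]$ and set $\eta:=\theta/(18\kappa^3)$. Take $m$ such that, for all $k\ge m$, (7) is available and $\gamma_k\le1/(4\kappa^2)$. We show by induction on $k\ge m$ that

$$\rho_m(x)\le\kappa\rho_k(x)+\theta\|x\|\quad\text{for all }x\in X. \tag{8}$$

This is clear for $k=m$. If it holds for $k-1$, the definition of $\gamma_k$ gives

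$$\rho_m(x)\le\kappa^2\rho_k(x)+\frac{\|x\|}{2\kappa}\quad\text{for all }x\in X. \tag{9}$$

Given $x$, choose $x'$ by (7) at the index $m$, and apply (9) to $x-x'$. As $\rho_k(x')\le\rho_m(x')\le\eta\|x\|$, we get

$$\rho_m(x)\le\eta\|x\|+\kappa^2\big(\rho_k(x)+\eta\|x\|\big)+\frac{\kappa\rho_m(x)+\eta\|x\|}{2\kappa}.$$

Rearranging,

$$\rho_m(x)\le2\kappa^2\rho_k(x)+5\kappa^2\eta\|x\|\quad\text{for all }x\in X. \tag{10}$$

Next, given $x$, choose $x'$ by (7) at the index $k$. Then $\|x'\|\le3\kappa\|x\|$, and (10) applied to $x'$ yields

$$\rho_m(x)\le\|x-x'\|+\rho_m(x')\le\kappa\rho_k(x)+(1+2\kappa^2+15\kappa^3)\eta\|x\|.$$

This implies (8).

Letting $k\to\infty$ in (8), we obtain $A(B_X)\subseteq(V_m\cap2B_Z)+\theta B_Z$. Since $\theta$ is arbitrarily small, $A$ is compact.

*Case 2: $c_k\to0$.* Set $\theta:=1/(320\kappa^3)$, so that $\lambda=\theta/(12\kappa)$, and put $\eta:=\lambda\theta/12$. Take $m$ such that, for all $k\ge m$, (7) is available and $c_k<\eta$. The formula

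$$q(z):=\inf_{x\in X}\big\{d(z-Ax,V_m)+\lambda\|x\|\big\}$$

defines a seminorm on $Z$ with $q(z)\le d(z,V_m)$ and $q(Ax)\le\lambda\|x\|$. We show by induction on $k\ge m$ that

$$q(v)\le\theta\|v\|\quad\text{for all }v\in V_k. \tag{11}$$

This is clear for $k=m$. Assume it for $k-1$, and let $v\in V_k\cap B_Z$. The $e_k$-coefficient of $v$ has modulus at most $1$. Since $c_k<\eta$, we can write

$$v=Au+v_0+s_0,\qquad\|u\|\le5\kappa,\quad v_0\in V_{k-1},\quad\|s_0\|\le\eta.$$

Then $\|v_0\|\le7\kappa$, and $q(v)\le5\kappa\lambda+7\kappa\theta+\eta\le8\kappa\theta$. Thus

$$q\le8\kappa\theta\|\cdot\|\quad\text{on }V_k. \tag{12}$$

To improve this bound, choose $x\in X$ and $w\in V_m$ with

$$\|v-Ax-w\|+\lambda\|x\|\le9\kappa\theta.$$

Then $\|x\|\le1/\lambda$ and $\rho_k(x)\le9\kappa\theta$. By (7), there is $x'$ with $\|x-x'\|\le9\kappa^2\theta+\theta/12$ and $\rho_k(x')\le\theta/12$. Hence

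$$v=Ax'+w+v_1+s_1,\qquad v_1\in V_k,\quad\|s_1\|\le\theta/12,$$

where $\|v_1\|\le9\kappa\theta+9\kappa^2\theta+\theta/6\le20\kappa^2\theta$. In particular, $\rho_m(x')\le2$ and $\|x'\|\le2/\lambda$. Applying (7) to $x'$ at the index $m$ gives $x''$ with $\|x'-x''\|\le3\kappa$ and $\rho_m(x'')\le\theta/6$. Using (12) for $v_1$, we conclude that

$$q(v)\le\lambda\|x'-x''\|+\rho_m(x'')+q(v_1)+\|s_1\|\le\frac\theta4+\frac\theta6+160\kappa^3\theta^2+\frac\theta{12}=\theta.$$

This proves (11). By density, $q\le\theta\|\cdot\|$ on $Z$.

Finally, let $\|A'-A\|\le\lambda$. For each $z\in Z$ there are $x\in X$ and $w\in V_m$ with

$$\|z-A'x-w\|\le\|z-Ax-w\|+\lambda\|x\|\le\|z\|/2.$$

Both $\|x\|$ and $\|w\|$ are bounded by a fixed multiple of $\|z\|$. Repeating the step on the remainder and summing, as in the proof of the open mapping theorem, gives $A'X+V_m=Z$. So the range of $A'$ has finite codimension, and such an operator range is closed. □

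## 3 Metric subregularity of smooth constraint systems

We now construct a compact convex set that contains approximate copies of the sets $P_k$ near each of its support points. Here $p\in K$ is a *support point* of $K$ if some nonzero $z^*\in Z^*$ attains its maximum over $K$ at $p$.

For $j,k\ge1$, set

$$r_{j,k}:=\frac{(k!)^{-1/j}}{2^{j+1}\,j!},\qquad K_j:=\overline{\operatorname{conv}}\,\bigcup_{k\ge1}r_{j,k}(P_k\cap2B_Z).$$

The union is compact, since its members are compact and shrink to $0$. Hence $K_j$ is compact. For $z\in K_j$ and $k\ge2$,

$$j!\,\|z\|\le2^{-j},\qquad d(z,r_{j,k}P_k)\le2r_{j,k+1},\qquad d(z,V_{k-1})\le2r_{j,k-1}. \tag{13}$$

Indeed, each inequality defines a closed convex set, so it suffices to check it on $r_{j,l}(P_l\cap2B_Z)$. By (5), this set lies in $r_{j,k}P_k$ when $l\le k$, and in $V_{k-1}$ when $l\le k-2$. In the remaining cases we use that it lies in $2r_{j,l}B_Z$.

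Define $\Lambda:\ell^2\to Z$ by $\Lambda\xi:=\sum_k\xi_ke_k/(k!)^2$. This operator is compact, its range contains $V_\infty$, and

$$d(\Lambda\xi,V_{k-1})\le2\|\xi\|/(k!)^2. \tag{14}$$

Our set is

$$K:=\Big\{\Lambda\xi+\sum_{j\ge1}z_j:\ \ \xi\in\ell^2,\ z_j\in K_j,\ \ \|\xi\|+\sum_{j\ge1}j!\,\|z_j\|\le2\Big\}. \tag{15}$$

The admissible parameters in (15) form a convex set, which is compact for the product of the weak topology of $\ell^2$ and the norm topologies of the $K_j$. On this set the parametrization is affine and continuous. Therefore $K$ is compact and convex. Since $K$ contains the symmetric set $\Lambda(B_{\ell^2})$, whose span is dense, $0$ is not a support point of $K$.

**Theorem 5** *Let $K$ be the set (15). Let $X$ be any Banach space, and let $g:X\to Z$ be of class $C^1$ around a point $\bar x$ with $g(\bar x)\in K$.*

*(i) If $g-K$ is metrically subregular at $(\bar x,0)$, then $Dg(\bar x)$ is compact or has closed range of finite codimension.*

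*(ii) Suppose that $Dg(\bar x)$ is not compact and that $g(\bar x)$ is not a support point of $K$, for instance $g(\bar x)=0$. Then $g-K$ is metrically subregular at $(\bar x,0)$ if and only if it is metrically regular there.*

Two lemmas prepare the proof. The first describes $K$ near a support point. As $\Lambda$ has dense range, a supporting functional can always be normalized by $\|\Lambda^*z^*\|=1$.

**Lemma 6** *Let $z^*$ attain its maximum over $K$ at $p$, with $\|\Lambda^*z^*\|=1$. Then*

$$T(K,p)=\{z:\langle z^*,z\rangle\le0\}.$$

*Moreover, fix $j$ with $j!\ge2\|z^*\|$, a number $R>0$, and $v\in V_\infty$ with $\langle z^*,v\rangle<-2$. For all sufficiently large $k$, writing $r=r_{j,k}$, one has*

$$p+j!\,rv+r(P_k\cap2B_Z)\subseteq K \tag{16}$$

*and*

$$d\Big(\frac{z-p}{r},P_k\Big)\le\frac{3R\|z^*\|}{j}\quad\text{whenever }z\in K,\ \|z-p\|\le R\,j!\,r. \tag{17}$$

*Proof.* Put $\zeta:=\Lambda^*z^*$, $\psi_i(z):=i!\,\|z\|-\langle z^*,z\rangle$ and $\mu_i:=\min_{K_i}\psi_i$. If $z=\Lambda\xi+\sum_iz_i$ is as in (15), then

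$$\langle z^*,z\rangle\le2-\sum_i\psi_i(z_i), \tag{18}$$

with equality exactly when $\xi=(2-\sum_ii!\,\|z_i\|)\zeta$. By (13), this choice of $\xi$ is admissible for arbitrary $z_i\in K_i$. Hence $\langle z^*,p\rangle=2-\sum_i\mu_i$, and

$$p=\Lambda(\alpha\zeta)+\sum_i\bar z_i,\qquad\psi_i(\bar z_i)=\mu_i,\qquad\alpha=2-\sum_ii!\,\|\bar z_i\|\in[1,2].$$

For $i\ge j$ we have $\psi_i(z)\ge i!\,\|z\|/2$, so $\mu_i=0$ and $\bar z_i=0$. It now follows from (18) that, for any admissible representation of a point $z\in K$,

$$\sum_{i\ge j}i!\,\|z_i\|\le2\sum_i\big(\psi_i(z_i)-\mu_i\big)\le2\|z^*\|\,\|z-p\|. \tag{19}$$

Write $v=\Lambda\omega$. Since $\langle\zeta,\omega\rangle<-2$, we have $\|\alpha\zeta+s\omega\|\le\alpha-2s$ for all small $s>0$. As $\bar z_j=0$, definition (15) gives, for these $s$,

$$p+sv+z\in K\quad\text{whenever }z\in K_j,\ j!\,\|z\|\le2s.$$

Taking $s=j!\,r$ proves (16). Taking $z=0$ shows that $v\in T(K,p)$. The positive multiples of such vectors $v$ are dense in the half-space $\{\langle z^*,\cdot\rangle\le0\}$, which contains $K-p$. This proves the formula for $T(K,p)$.

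For (17), decompose

$$z-p=\Big[\Lambda(\xi-\alpha\zeta)+\sum_{i<j}(z_i-\bar z_i)\Big]+z_j+\sum_{i>j}z_i.$$

As $k\to\infty$, the numbers $(k!)^{-2}$, $r_{j,k+1}$ and $r_{i,k-1}$ for $i<j$ are all $o(r_{j,k})$. By (13) and (14), the bracket is within $o(r)$ of $V_{k-1}$, and $z_j$ is within $o(r)$ of $rP_k$, uniformly in $z$. By (19), the last sum has norm at most $2R\|z^*\|r/(j+1)$. Since $rP_k+V_{k-1}=rP_k$, estimate (17) follows. □

**Lemma 7** *Let $g$ be Fréchet differentiable at $x_0\in S:=g^{-1}(K)$, and let $A:=Dg(x_0)$ satisfy $\|A\|\le1$. Suppose that, for some $\kappa\ge1$,*

$$d(x,S)\le\kappa\,d(g(x),K) \tag{20}$$

*for all $x$ near $x_0$. Suppose also that some $z^*$ with $A^*z^*\ne0$ attains its maximum over $K$ at $p:=g(x_0)$. Then $A$ has an asymptotic error bound with constant $\kappa$.*

*Proof.* Normalize $z^*$ as in Lemma 6. Choose $u\in X$ with $\langle z^*,Au\rangle=-3$, and set $R:=\|u\|+\kappa+3$. Given $\varepsilon\in(0,1)$, fix first $j$ and then $v\in V_\infty$ such that

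$$j!\ge2\|z^*\|,\qquad\frac{3R\|z^*\|}{j}\le\frac\varepsilon2,\qquad\langle z^*,v\rangle<-2,\qquad j!\,\|Au-v\|\le\frac{\varepsilon}{4\kappa}.$$

Let $k\to\infty$ and write $r=r_{j,k}$. All remainders below are uniform in $x\in B_X$.

For $x\in B_X$,

$$g\big(x_0+r(j!\,u+x)\big)=p+r(j!\,Au+Ax)+o(r).$$

Since $0\in P_k$, a point of $P_k$ nearest to $Ax$ lies in $2B_Z$. Hence (16) gives

$$d\big(g(x_0+r(j!\,u+x)),K\big)\le r\Big(d(Ax,P_k)+\frac{\varepsilon}{4\kappa}+o(1)\Big).$$

By (20), for large $k$ there is $x'$ with

$$x_0+r(j!\,u+x')\in S,\qquad\|x-x'\|\le\kappa\,d(Ax,P_k)+\varepsilon.$$

In particular, $\|x'\|\le\kappa+2$. The image of this solution under $g$ is a point

$$z=p+r(j!\,Au+Ax')+o(r)\in K,$$

and $\|z-p\|\le R\,j!\,r$ for large $k$. Also $v\in V_{k-1}$ for large $k$. So (5) and (17) yield

$$d(Ax',P_k)=d(j!\,v+Ax',P_k)\le\frac\varepsilon2+\frac\varepsilon4+o(1).$$

Thus (6) holds for all large $k$. □

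*Proof of Theorem 5.* (i) After multiplying the norm of $X$ by a constant, we may assume that $\|Dg(x)\|\le1$ and that (20) holds, with some $\kappa\ge1$, for all $x$ near $\bar x$.

If $\bar x\in\operatorname{int}S$, then for every $\varepsilon>0$ there is $t>0$ with

$$Dg(\bar x)(B_X)\subseteq t^{-1}(K-g(\bar x))+\varepsilon B_Z.$$

As $K$ is compact, so is $Dg(\bar x)$.

Otherwise, we can take $x_1\notin S$ arbitrarily close to $\bar x$. Let $S'$ be the intersection of $S$ with a fixed closed ball around $\bar x$ on which $g$ is continuous. Then $S'$ is closed, and $d(\cdot,S')=d(\cdot,S)$ near $\bar x$. We use a standard approximate projection argument. Ekeland's principle [4] provides $x_0\in S'$ with $\|x_0-x_1\|\le\|\bar x-x_1\|$ and

$$\|x_0-x_1\|\le\|x-x_1\|+\tfrac12\|x-x_0\|\quad\text{for all }x\in S'.$$

Put $h:=x_1-x_0\ne0$. For $t\in(0,1)$ and $x\in S'$, the triangle inequality gives

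$$\|h\|\le\tfrac32\|x-x_0-th\|+(1-\tfrac t2)\|h\|.$$

Hence $d(x_0+th,S')\ge t\|h\|/3$. Together with (20), this shows that $Dg(x_0)h\notin T(K,g(x_0))$. By separation, some $z^*$ with $\langle z^*,Dg(x_0)h\rangle>0$ attains its maximum over $K$ at $g(x_0)$. So Lemma 7 applies at $x_0$.

Letting $x_1\to\bar x$, we obtain operators $A_n\to Dg(\bar x)$ of norm at most $1$, all having an asymptotic error bound with the same constant $\kappa$. If infinitely many $A_n$ are compact, so is $Dg(\bar x)$. If not, some noncompact $A_n$ satisfies $\|Dg(\bar x)-A_n\|\le\lambda$. By Theorem 2, $Dg(\bar x)$ then has closed range of finite codimension.

(ii) Only the necessity of metric regularity needs proof. By (i), subregularity implies that $Z/Dg(\bar x)X$ is finite dimensional. The image of $K-g(\bar x)$ in this quotient is convex, and no nonzero functional supports it at $0$. It is therefore a neighborhood of $0$. This means that

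$$0\in\operatorname{int}\big(g(\bar x)+Dg(\bar x)X-K\big).$$

By Robinson's stability theorem ([12], see also [2, Section 2.3]), this inclusion implies that $g-K$ is metrically regular at $(\bar x,0)$. □

Applying (i) to affine embeddings gives a geometric form of the result.

**Corollary 8** *Let $L\subset Z$ be a closed affine subspace of infinite dimension and infinite codimension, and let $p\in K\cap L$. There is no $\tau>0$ such that $d(z,K\cap L)\le\tau\,d(z,K)$ for all $z\in L$ near $p$.*

**Remark 9** Both alternatives of Theorem 5(i) occur. A bounded linear $g$ with range of finite codimension gives a metrically regular system at $(0,0)$, by the proof of (ii). The compact operator $g=\Lambda$, which has infinite rank, gives a subregular one, because $\Lambda(B_{\ell^2})\subseteq K$.

## 4 Metric subregularity of mixed smooth-convex systems

The derivative of $x\mapsto(x,g(x))$ satisfies neither alternative of Theorem 5(i) when both spaces are infinite dimensional. This yields our main result on system (3).

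**Theorem 10** *Let $X$ and $Y$ be Banach spaces, with $Y$ separable. The following are equivalent.*

*(i) Both $X$ and $Y$ are infinite dimensional.*

*(ii) There is $F:X\rightrightarrows Y$ with nonempty closed convex graph such that, for every $C^1$ mapping $g:X\to Y$, the multifunction $G:=g-F$ is metrically subregular at no point of its graph.*

*When (i) holds, $F$ can be chosen with compact graph, and such that $CG(\bar x,\bar y)$ is metrically subregular at $(0,0)$ for every $C^1$ mapping $g$ and every $(\bar x,\bar y)\in\operatorname{gph}G$.*

*Proof.* Assume (i). Choose a closed, separable, infinite dimensional subspace $X_0\subseteq X$. Equip $Z:=X_0\times Y$ with the sum norm, and define $F$ by $\operatorname{gph}F:=K$, where $K$ is the set (15).

Suppose that $G$ satisfies (1) at some point $(\bar x,\bar y)$ of its graph. Replacing $g$ by $g-\bar y$, we may assume $\bar y=0$. Define $\hat g:X_0\to Z$ by $\hat g(x):=(x,g(x))$, so that $S:=G^{-1}(0)=\hat g^{-1}(K)$. Let $\ell$ be a Lipschitz constant of $g$ near $\bar x$. For $x\in X_0$ close to $\bar x$, take a point $(x',y')\in K$ nearest to $\hat g(x)$. Then $x'$ is also close to $\bar x$, and

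$$d(x,S)\le\|x-x'\|+\tau\|g(x')-y'\|\le(1+\tau+\tau\ell)\,d(\hat g(x),K).$$

Thus $\hat g-K$ is metrically subregular at $(\bar x,0)$. But $D\hat g(\bar x):u\mapsto(u,Dg(\bar x)u)$ is an isomorphic embedding of $X_0$, and the quotient of $Z$ by its range is isomorphic to $Y$. This contradicts Theorem 5(i), and proves (ii).

For the last assertion, note that every tangent cone of $K$ is either $Z$ or a closed half-space. At support points this is Lemma 6, and elsewhere it follows by separation. The graph of $G$ is the image of $K$ under the $C^1$ diffeomorphism $(x,y)\mapsto(x,g(x)-y)$ of $Z$. Hence, for some $a\in X_0^*$ and $b\in Y^*$,

$$\operatorname{gph}CG(\bar x,\bar y)=\{(u,v)\in X_0\times Y:\ \langle a,u\rangle+\langle b,v\rangle\le0\}.$$

If $a=0$, the zero set of $CG(\bar x,\bar y)$ is its whole domain $X_0$. If $a\ne0$, every $(u,v)$ in this graph satisfies

$$d\big(u,CG(\bar x,\bar y)^{-1}(0)\big)=\frac{\max\{\langle a,u\rangle,0\}}{\|a\|}\le\frac{\|b\|}{\|a\|}\,\|v\|.$$

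In both cases the contingent derivative is metrically subregular at $(0,0)$.

Conversely, suppose that (i) fails, and let $F$ be any multifunction with nonempty closed convex graph.

If $\dim X<\infty$, choose affinely independent points $x_0,\dots,x_n\in\operatorname{dom}F$ spanning the affine hull of $\operatorname{dom}F$. Take an affine mapping $g$ with $g(x_i)\in F(x_i)$ for all $i$. By convexity, every point near their barycenter $\bar x$ either solves (3) or lies outside $\operatorname{dom}F$. So $g-F$ is metrically subregular at $(\bar x,0)$.

If $\dim Y<\infty$, choose $(\bar x,\bar y)\in\operatorname{gph}F$ with $\bar y$ in the relative interior of $F(X)$. By the Robinson–Ursescu theorem [11, 14], a closed convex multifunction between Banach spaces is metrically regular at each point of its graph lying over the interior of its range. Apply this to $F-\bar y$, regarded as a multifunction into the span of $F(X)-\bar y$. It follows that, for $g=0$, the multifunction $g-F$ is metrically subregular at $(\bar x,-\bar y)$. □

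The next proposition shows that, for this example, neither the smoothness of $g$ nor the linear rate in (1) can be dispensed with.

**Proposition 11** *Let $F$ be the multifunction constructed in Theorem 10. There are $(\bar x,\bar y)\in\operatorname{gph}F$ and $e\in Y$ such that, for every $\alpha\ge0$, the mapping $g_\alpha(x):=\bar y+\|x-\bar x\|^{1+\alpha}e$ satisfies*

$$\|x-\bar x\|\le d\big(0,g_\alpha(x)-F(x)\big)^{1/(1+\alpha)}\quad\text{for all }x\in X.$$

*The mapping $g_0$ is Lipschitz. If $X$ is a Hilbert space and $\alpha>0$, then $g_\alpha$ is of class $C^1$.*

*Proof.* Take $y^*\in Y^*$ and $e\in Y$ with $\|y^*\|=\langle y^*,e\rangle=1$. Let $(\bar x,\bar y)$ maximize $\langle y^*,y\rangle$ over the compact set $\operatorname{gph}F$. For $y\in F(x)$,

$$\|g_\alpha(x)-y\|\ge\langle y^*,g_\alpha(x)-y\rangle\ge\|x-\bar x\|^{1+\alpha}.$$

The regularity assertions are standard properties of powers of the norm. □

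**Remark 12** Assertion (ii) of Theorem 10 also holds when $X$ is infinite dimensional and $Y$ merely has an infinite dimensional separable quotient $Q:Y\to Y_0$. Indeed, take $F_0:X\rightrightarrows Y_0$ from the theorem and set $F(x):=Q^{-1}(F_0(x))$. Then $d(y,F(x))=d(Qy,F_0(x))$, so subregularity of $g-F$ would imply that of $Qg-F_0$. This covers every pair of infinite dimensional Hilbert spaces.

**Remark 13** Theorem 10 shows that the converse of [10, Proposition 11] fails even if one may add an arbitrary $C^1$ mapping and move the reference point. This is consistent with the tangent and normal cone characterizations of subregularity for convex systems in [8, 15]. Those involve the cones of the solution set itself, and require one constant to work at all nearby solutions.
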